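# Existence of Upper Convex Approximations for Directionally Differentiable Lipschitz Operators on $\mathbf R^n$

Claude

*Autonomous unpublished manuscript*

Seien $L$ ein abgeschlossener konvexer Kegel in einem Banachraum $F$ und $n\ge2$. Gefragt wird, wann jeder Lipschitz-Operator von $\mathbf R^n$ nach $F$ überall dort, wo er richtungsdifferenzierbar ist, eine obere konvexe Approximation besitzt. Eine obere $p$-Abschätzung für $L$ mit einem $p>n-1$ ist hinreichend, eine solche mit $p=n-1$ notwendig. Die erste Bedingung ist in superreflexiven Räumen, die zweite in $\ell_1$ notwendig und hinreichend.

Пусть $L$ — замкнутый выпуклый конус в банаховом пространстве $F$ и $n\ge2$. Исследуется, когда каждый липшицев оператор из $\mathbf R^n$ в $F$ имеет верхнюю выпуклую аппроксимацию во всех точках дифференцируемости по направлениям. Верхняя $p$-оценка для $L$ при некотором $p>n-1$ достаточна, а при $p=n-1$ необходима. Первое условие является критерием в суперрефлексивных пространствах, второе — в $\ell_1$.

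Let $L$ be a closed convex cone in a Banach space $F$ and let $n\ge2$. We ask when every Lipschitz operator from $\mathbf R^n$ into $F$ has an upper convex approximation wherever it is directionally differentiable. An upper $p$-estimate for $L$ with some $p>n-1$ is sufficient, and one with $p=n-1$ is necessary. The first condition is necessary and sufficient in superreflexive spaces, the second in $\ell_1$.

## 1. Introduction

Upper convex approximations go back to NEUSTADT [11] and PŠENIČNYJ [14]. A real-valued Lipschitz function has one at every point, namely the generalized directional derivative of CLARKE [3]. Its ordinary directional derivative, if it exists, is the infimum of all these approximations (DEMYANOV and RUBINOV [4]). SCHEFFLER and SCHIROTZEK [15] studied upper convex approximations, and a weak variant of them, for operators into a space preordered by a cone $L$, and derived multiplier rules. They obtained existence under hypotheses of differentiability or quasidifferentiability, which supply a sublinear majorant from the outset. The same is true of the order Lipschitz condition used by PAPAGEORGIOU [12] to extend Clarke's derivative. We ask for which cones the scalar existence theorem remains true without such a hypothesis.

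In Section 3 we first observe that, for separable range spaces, the Lipschitz condition alone suffices only if $L$ has interior points. We therefore consider Lipschitz operators on $\mathbf R^n$, $n\ge2$, that are directionally differentiable at the point in question. The answer then depends on $n$. Existence for all such operators is equivalent to the order boundedness of all Lipschitz images of the $(n-1)$-dimensional cube, and it implies that the approximations determine the derivative (Theorem 1). It follows from an upper $p$-estimate for $L$ with $p>n-1$ and implies one with $p=n-1$ (Theorem 2).

Section 4 contains the main results, which concern the exponent $n-1$ itself. An exponent greater than $n-1$ is necessary for every cone in a superreflexive space and, if $n\ge3$, for the positive cone of every Banach lattice (Theorem 3). In contrast, the exponent $n-1$ is sufficient for every cone in $\ell_1$ (Theorem 4). We do not classify the borderline cones in arbitrary Banach spaces, but we show that for $n\ge3$ the upper estimates cannot decide the matter. Section 5 gives a consequence for optimality conditions.

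The closest earlier results concern order boundedness. Quantitative directedness of ordered Banach spaces was studied by ASIMOW [2], and majorants of compact sets by WICKSTEAD [18]. For the natural cone of $L_p$, the threshold for Lipschitz images of a cube is classical. It comes from Kolmogorov's chaining argument and the failure of the critical Sobolev embedding; see TALAGRAND [17] for Orlicz norms and general index sets. The sufficiency part of Theorem 2 is this chaining argument. To our knowledge, the connection with upper convex approximations and the exact criteria for arbitrary cones in Theorems 3 and 4 are new.

## 2. Notation

Throughout, $F\ne\{o\}$ is a real Banach space with dual $F'$, and $L\subset F$ is a closed convex cone, not necessarily pointed. We write $z\le w$ if $w-z\in L$, and $L^*$ for the cone of all $u\in F'$ that are nonnegative on $L$. For $u\in L^*$ put
$$\|u\|_+=\sup\{\langle u,z\rangle\mid z\in L,\ \|z\|\le1\}.$$
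Then $\|u\|_+\le\|u\|$, and $\|u\|_+\le\|u+v\|_+$ for $v\in L^*$. Closed balls are denoted by $B(z;\varepsilon)$. For $A\subset F$ let
$$m(A)=\inf\{\|z\|\mid z\in L,\ a\le z\text{ for each }a\in A\},$$
where $\inf\emptyset=+\infty$. For a mapping $\Phi$ into $F$, the value of $m$ at its range is written $m(\Phi)$. Since $F$ is complete and $L$ is closed, one has for pointwise convergent series
$$\Phi\le\sum_k\Phi_k\quad\Longrightarrow\quad m(\Phi)\le\sum_k m(\Phi_k).\tag{1}$$
Further let $\sigma(N)$ be the supremum of $m(A)$ over all $A\subset B(o;1)$ with at most $N$ elements.

We fix $n\ge2$ and put
$$d=n-1,\qquad I=[0,1]^d,\qquad I_0=[0,1)^d.$$
Euclidean norms are denoted by $|\cdot|$ and Lipschitz constants by $\operatorname{Lip}$. For an integer $M\ge2$, let $\mathcal D_k^M$ be the partition of $I_0$ into half-open cubes of side $M^{-k}$ $(k\ge0)$. For $M=2$ these cubes are called dyadic. A cube $Q$ has side $h(Q)$, and $\psi_Q(t)=\operatorname{dist}(t,\mathbf R^d\setminus Q)$.

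For $G:\mathbf R^n\to F$ and $\lambda>0$ let $\Delta G(\lambda,x,y)=\lambda^{-1}[G(x+\lambda y)-G(x)]$. We call $G$ *directionally differentiable* at $x_0$ if the norm limit $G'(x_0,y)=\lim_{\lambda\to+0}\Delta G(\lambda,x_0,y)$ exists for each $y$.

## 3. Existence of upper convex approximations

An operator $H:\mathbf R^n\to F$ is *$L$-sublinear* if it is positively homogeneous and $H(y+y')\le H(y)+H(y')$ for all $y,y'$. The following notions are those of [15].

**Definition 1:** An $L$-sublinear operator $H$ is an *upper convex approximation* of $G$ at $x_0$, in symbols $H\in A_L(G;x_0)$, if for each $y\ne o$
$$\operatorname{dist}\big(\Delta G(\lambda,x_0,y')-H(y),-L\big)\to0\quad\text{as }(y',\lambda)\to(y,+0).$$
It is a *weak upper convex approximation*, in symbols $H\in AW_L(G;x_0)$, if for each $y\neq o$ and each $u\in L^*$
$$\limsup_{(y',\lambda)\to(y,+0)}\langle u,\Delta G(\lambda,x_0,y')\rangle\le\langle u,H(y)\rangle .$$

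Clearly $A_L(G;x_0)\subset AW_L(G;x_0)$. We first deal with operators that are merely Lipschitz.

**Proposition 1:** *If $\operatorname{int}L\ne\emptyset$, then $A_L(G;x_0)\ne\emptyset$ for each Lipschitz operator $G:\mathbf R^n\to F$ and each $x_0$. If $F$ is separable and $\operatorname{int}L=\emptyset$, then $AW_L(G;o)=\emptyset$ for some Lipschitz operator $G$.*

Proof: If $B(e;1)\subset L$, take $H(y)=(\operatorname{Lip}G)|y|e$. For the second assertion let $(z_k)_{k\ge0}$ be dense in $B(o;1)$. Put $g(0)=o$ and $g(2^{-k})=2^{-k}z_k$, and let $g$ be affine between these points and constant on $[1,\infty)$. Then $G(x)=g(|x|)$ satisfies $\operatorname{Lip}G\le3$. If $H\in AW_L(G;o)$ and $|y|=1$, then $\langle u,H(y)\rangle\ge\limsup_k\langle u,z_k\rangle=\|u\|$ for each $u\in L^*$. Hence $B(H(y);1)\subset L$, a contradiction ■

To include cones without interior points, we are led to

**Definition 2:** The cone $L$ has *property* $(E_n)$ if $A_L(G;x_0)\ne\emptyset$ whenever $G:\mathbf R^n\to F$ is Lipschitz and is directionally differentiable at $x_0$.

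By the next lemma, weak approximations would give the same property.

**Lemma 1:** *Let $G$ be Lipschitz and directionally differentiable at $x_0$. Then both $A_L(G;x_0)$ and $AW_L(G;x_0)$ consist of all $L$-sublinear $H$ such that $G'(x_0,y)\le H(y)$ for each $y$.*

Proof: The Lipschitz condition gives $\Delta G(\lambda,x_0,y')\to G'(x_0,y)$ as $(y',\lambda)\to(y,+0)$. It remains to use the closedness of $L$ and the bipolar theorem ■

**Theorem 1:** *The following statements are equivalent.*

(a) *$L$ has property $(E_n)$.*

(b) *$m(\Phi)<\infty$ for each Lipschitz mapping $\Phi:I\to F$.*

(c) *There is $c_0>0$ such that $m(\Phi)\le c_0\operatorname{Lip}\Phi$ for each Lipschitz mapping $\Phi:I\to F$ that vanishes at some point.*

(d) *If $G:\mathbf R^n\to F$ is Lipschitz and is directionally differentiable at $x_0$, then for each $y_0\in\mathbf R^n$ and each $\varepsilon>0$ there is a Lipschitz operator $H\in A_L(G;x_0)$ with $\|H(y_0)-G'(x_0,y_0)\|\le\varepsilon$.*

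Proof: (a) ⇒ (b). Given $z\in F$, let $H$ be an upper convex approximation of $x\mapsto|x|z$ at $o$. For $|y|=1$, the element $\frac12(H(y)+H(-y))$ majorizes both $z$ and $o$. Hence $m$ is finite on singletons, and so on finite sets.

Now let $\Phi:I\to F$ be Lipschitz. Compose it with the metric projection onto $I$ and multiply by a cut-off function. This extends $\Phi$ to a Lipschitz mapping on $\mathbf R^d$ with bounded support. Define $G:\mathbf R^d\times\mathbf R\to F$ by $G(t,s)=s\Phi(t/s)$ for $s>0$ and $G(t,s)=o$ otherwise. Then $G$ is positively homogeneous and Lipschitz on the unit sphere. Hence it is Lipschitz on $\mathbf R^n$, and $G'(o,\cdot)=G$. For $H\in A_L(G;o)$ and $t\in I$ we have $\Phi(t)\le H(t,1)$. By convexity, a common majorant of the finitely many elements $H(v,1)$, $v$ a vertex of $I$, majorizes $\Phi$ on $I$.

(b) ⇒ (c). Consider the Banach space of Lipschitz mappings $I\to F$ with the norm $\sup\|\Phi\|+\operatorname{Lip}\Phi$. On it $m(\Phi)+m(-\Phi)$ is a finite seminorm, and by (1) it is countably subadditive. Every such seminorm on a Banach space is continuous (ZABREĬKO [19]). If $\Phi$ has a zero, then $\sup\|\Phi\|\le\sqrt d\operatorname{Lip}\Phi$, and (c) follows.

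(c) ⇒ (d). Applying (c) to $t\mapsto t_1z$ gives $m(\{z\})<\infty$ for each $z$, so (b) holds too. We may assume $|y_0|=1$. The operator
$$\Psi(y)=G'(x_0,y)-(y\cdot y_0)\,G'(x_0,y_0)$$
is Lipschitz and positively homogeneous, and $\Psi(y_0)=o$. Applying (b) to the facets of $[-1,1]^n$, we find $w\in L$ with $\Psi(y)\le|y|w$ for each $y$.

Let $J$ be a $d$-dimensional cube with centre $y_0$ in the hyperplane $y\cdot y_0=1$. If $J$ is small enough, then (c) yields, after rescaling, a $z\in L$ with $\|z\|\le\varepsilon$ and $\Psi\le z$ on $J$. Thus $\Psi(y)\le|y|z$ on the cone generated by $J$. Outside this cone one has $|y|-y\cdot y_0\ge\delta|y|$ for some $\delta>0$. Therefore
$$H(y)=(y\cdot y_0)\,G'(x_0,y_0)+|y|z+\delta^{-1}(|y|-y\cdot y_0)\,w$$
majorizes $G'(x_0,\cdot)$. It is Lipschitz and $L$-sublinear, and $H(y_0)=G'(x_0,y_0)+z$.

The implication (d) ⇒ (a) is trivial ■

We shall compare $(E_n)$ with a condition on finite subsets of $F$.

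**Definition 3:** Let $1\le p<\infty$. The cone $L$ satisfies the *upper $p$-estimate* $(U_p)$ if there is $C>0$ such that for all $N$ and all $z_1,\dots,z_N\in F$
$$m(\{z_1,\dots,z_N\})\le C\Big(\sum_{i=1}^N\|z_i\|^p\Big)^{1/p}.$$

For the positive cone of a Banach lattice this is the usual notion [9: Section 1.f]. The condition becomes stronger as $p$ increases, and it implies $\sigma(N)\le CN^{1/p}$. By the Kreĭn–Šmulian theorem, $(U_1)$ holds if and only if $L$ is generating, i.e., $L-L=F$. The next lemma adapts the duality of [2] and a submultiplicativity argument of MAUREY and PISIER [10].

**Lemma 2:** *Let $L$ be generating.*

(i) *For $z_1,\dots,z_N\in F$ one has*
$$m(\{z_1,\dots,z_N\})=\max\Big\{\sum_i\langle u_i,z_i\rangle\ \Big|\ u_i\in L^*,\ \Big\|\sum_iu_i\Big\|_+\le1\Big\}.\tag{2}$$

(ii) *$\sigma(N)$ is the least nonnegative constant such that*
$$\sum_{i=1}^N\|u_i\|\le\sigma(N)\Big\|\sum_{i=1}^Nu_i\Big\|_+\quad\text{for all }u_1,\dots,u_N\in L^*.\tag{3}$$
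*If $(U_p)$ holds with $p>1$ and constant $C$, and $q=p/(p-1)$, then also*
$$\Big(\sum_i\|u_i\|^q\Big)^{1/q}\le C\Big\|\sum_iu_i\Big\|_+.\tag{4}$$

(iii) *$(U_p)$ holds for some $p>d$ if and only if $\sigma(N)<N^{1/d}$ for some $N\ge2$.*

Proof: If $u_i\in L^*$ and $z\in L$ majorizes all $z_i$, then $\sum\langle u_i,z_i\rangle\le\|\sum u_i\|_+\|z\|$. On the other hand, the left-hand side of (2) is a continuous sublinear functional on $F^N$. It vanishes on $(-L)^N$, and its value at $(z,\dots,z)$ is at most $\|z\|$ for $z\in L$. Hence each of its linear minorants $(u_1,\dots,u_N)$ is admissible in (2), and the Hahn–Banach theorem gives (i). Taking suprema over the $z_i$ gives (ii).

In (iii) the "only if" part is clear. Majorizing a set first in groups, and then majorizing the resulting majorants, shows that $\sigma(NN')\le\sigma(N)\sigma(N')$. Let $\sigma(N_0)\le N_0^{1/r}$, where $N_0\ge2$ and $r>d$. Since $\sigma$ is nondecreasing, $\sigma(N)\le(N_0N)^{1/r}$ for all $N$. Let $d<p<r$ and $\sum\|z_i\|^p\le1$. At most $2^{(k+1)p}$ of the $z_i$ have norm in $(2^{-k-1},2^{-k}]$. Consequently
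$$m(\{z_1,\dots,z_N\})\le\sum_{k\ge0}2^{-k}\big(N_02^{(k+1)p}\big)^{1/r},$$
which is a finite constant ■

**Theorem 2:** *If $L$ satisfies $(U_p)$ for some $p>n-1$, then $L$ has property $(E_n)$. If $L$ has property $(E_n)$, then $L$ satisfies $(U_{n-1})$.*

Proof: Assume $(U_p)$ with $p>d$ and let $\Phi:I\to F$ be Lipschitz. On each cube of $\mathcal D_k^2$ let $\Phi_k$ be the value of $\Phi$ at its centre. Then $\Phi_k-\Phi_{k-1}$ takes at most $2^{dk}$ values, each of norm at most $\sqrt d\,2^{-k}\operatorname{Lip}\Phi$. By (1),
$$m(\Phi|_{I_0})\le m(\Phi_0)+C\sqrt d\operatorname{Lip}\Phi\sum_{k\ge1}2^{-k(1-d/p)}<\infty .$$
A majorant on $I_0$ is a majorant on $I$ by continuity. So Theorem 1 gives $(E_n)$.

Now assume $(E_n)$, and let $z_1,\dots,z_N\ne o$ satisfy $\sum\|z_i\|^d\le1$. Choose integer powers $h_i$ of $2$ with $\|z_i\|/2<h_i\le\|z_i\|$. Since $\sum h_i^d\le1$, we can select, in order of decreasing size, disjoint dyadic cubes $Q_i$ with sides $h_i$. The mapping $\Phi=\sum2h_i^{-1}\psi_{Q_i}z_i$ vanishes at $o$, has $\operatorname{Lip}\Phi\le4$, and equals $z_i$ at the centre of $Q_i$. Hence $m(\{z_1,\dots,z_N\})\le4c_0$ by Theorem 1 ■

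## 4. The critical exponent

Theorem 2 leaves undecided the cones for which $d$ is the largest admissible exponent. The first result on them rests on

**Lemma 3:** *Let $L$ be generating. For each $D\in\mathbf N$ there is $\kappa(D)<\infty$ such that, for every subspace $W\subset F'$ with $\dim W\le D$ and every finite family $(v_j)$ in $L^*$,*
$$\sum_j\|v_j\|\le8\sum_j\operatorname{dist}(v_j,W)+\kappa(D)\Big\|\sum_jv_j\Big\|.$$

Proof: The first term on the right accounts for the $v_j$ with $\operatorname{dist}(v_j,W)\ge\|v_j\|/8$. For each remaining $j$, the unit vector $v_j/\|v_j\|$ lies within $1/8$ of the ball of radius $2$ in $W$. This ball has a $1/8$-net with at most $33^D$ points. So the remaining indices split into at most $33^D$ classes, in each of which the unit vectors have mutual distances at most $1/2$. Comparison with one fixed unit vector of a class gives $\sum\|v_j\|\le2\|\sum v_j\|$, both sums being taken over that class. Now apply (3) to the class sums and use the monotonicity of $\|\cdot\|_+$. The assertion follows with $\kappa(D)=2\sigma(33^D)$ ■

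Recall that $F$ is superreflexive if and only if it has an equivalent uniformly smooth norm (ENFLO [5]). We also need the lattice form of a theorem of KRIVINE [8], see SCHEP [16]. Let $F$ be an infinite-dimensional Banach lattice, and suppose that the supremum $p_0$ of all $p$ for which it has an upper $p$-estimate is finite. Then for each $N$ there are disjoint positive $f_1,\dots,f_N\in F$ with
$$\|a\|_{p_0}\le\Big\|\sum_{i=1}^Na_if_i\Big\|\le2\|a\|_{p_0}\quad\text{for each }a\in\mathbf R^N.\tag{5}$$

**Theorem 3:** *Assume that $F$ is superreflexive, or that $n\ge3$ and $L$ is the positive cone of a Banach lattice $F$. Then $L$ has property $(E_n)$ if and only if it satisfies $(U_p)$ for some $p>n-1$.*

Proof: Sufficiency is contained in Theorem 2. Suppose that $(E_n)$ holds but $(U_p)$ fails for each $p>d$. By Theorem 2 and Lemma 2(iii), there is $C>0$ such that
$$\sigma(N)\le CN^{1/d}\quad(N\ge1),\qquad\sigma(N)\ge N^{1/d}\quad(N\ge2).\tag{6}$$

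We begin with the superreflexive case. We shall superpose $K$ layers of bumps so that $m(\Phi)$ is at least a fixed multiple of $K$, while $\operatorname{Lip}\Phi$ is small compared with $K$. Since $(E_n)$ and $(U_p)$ are invariant under renorming, we may assume that $F$ is uniformly smooth. Let $s^*$ be the norming functional of $s\ne o$, and $o^*=o$. Fix $\varepsilon>0$. There is $R>0$ such that $\|s+z\|+\|s-z\|\le2\|s\|+\varepsilon$ whenever $\|s\|\ge R$ and $\|z\|\le1$. Hence
$$\|s\|\ge R,\quad\|z\|\le1,\quad\langle s^*,z\rangle=0\quad\Longrightarrow\quad\|s\pm z\|\le\|s\|+\varepsilon.\tag{7}$$

Fix integers $K\ge1$ and $M\ge2$, and write $\mathcal D_k=\mathcal D_k^M$ and $N=M^{dK}$. By (6) and Lemma 2(ii), there are $u_1,\dots,u_N\in L^*$ with
$$\Big\|\sum_iu_i\Big\|_+\le1,\qquad\sum_i\|u_i\|\ge\tfrac12M^K .$$
For $1\le k\le K$ put $\psi_k=\sum_{Q\in\mathcal D_k}\psi_Q$. Then $0\le\psi_k\le M^{-k}$, and the mean of $M^k\psi_k$ over $I$ is $\int_0^{1/2}(1-2s)^d\,ds=1/(2n)$. Since $\psi_k$ is concave on each cube of $\mathcal D_K$, the mean of $M^k\psi_k$ over the centres of these cubes is at least $1/(2n)$. Averaging over all enumerations of the centres, we find an enumeration $t_1,\dots,t_N$ such that
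$$\sum_{k=1}^K\sum_{i=1}^NM^k\psi_k(t_i)\|u_i\|\ge\frac{KM^K}{4n}.$$

For $Q\in\mathcal D_k$ let $v_Q=\sum_i\psi_Q(t_i)u_i\in L^*$. The cube $Q$ contains $M^{d(K-k)}$ of the points $t_i$. So (3) and (6) give $\sum_i\psi_Q(t_i)\|u_i\|\le CM^{K-k}\|v_Q\|$, whence
$$\sum_{k=1}^K\sum_{Q\in\mathcal D_k}\|v_Q\|\ge\frac K{4nC}.\tag{8}$$
For $P\in\mathcal D_{k-1}$ let $w_P$ be the sum of the $v_Q$ with $Q\in\mathcal D_k$, $Q\subset P$. Then $\|\sum_Pw_P\|_+=\|\sum_i\psi_k(t_i)u_i\|_+\le M^{-k}$. Again by (3) and (6),
$$\sum_{P\in\mathcal D_{k-1}}\|w_P\|\le CM^{k-1}M^{-k}=\frac CM.\tag{9}$$

We now choose $z_Q\in B(o;1)$ for $Q\in\mathcal D_k$ by recursion on $k=1,\dots,K$. Given $P\in\mathcal D_{k-1}$, let $P_j\in\mathcal D_j$ $(1\le j<k)$ be the cubes containing $P$. Let $W_P$ be the span of the functionals $s^*$, where $s$ runs through all sums $\sum_{j<k}\pm z_{P_j}$; for $k=1$ this means $W_P=\{o\}$. Then $\dim W_P\le2^K$. For $Q\in\mathcal D_k$ with $Q\subset P$, the restriction of $v_Q$ to the common kernel of $W_P$ has norm $\operatorname{dist}(v_Q,W_P)$. By reflexivity we can choose $z_Q$ in the unit ball of this kernel with
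$$\langle v_Q,z_Q\rangle=\operatorname{dist}(v_Q,W_P).$$
By (7) and induction, every chain $Q_1\supset\dots\supset Q_K$ with $Q_k\in\mathcal D_k$ satisfies, for all choices of signs,
$$\Big\|\sum_{k=1}^K\pm z_{Q_k}\Big\|\le R+1+K\varepsilon.\tag{10}$$

Put $\Phi=\sum_{k=1}^K\sum_{Q\in\mathcal D_k}\psi_Qz_Q$. For $t,t'$ in the closure of $Q_K$ we have $\Phi(t)-\Phi(t')=\sum_k\alpha_kz_{Q_k}$ with $|\alpha_k|\le|t-t'|$. By (10), convexity of the norm and subdivision of segments, $\operatorname{Lip}\Phi\le R+1+K\varepsilon$ on $I$. Moreover $\Phi(o)=o$. Theorem 1(c), formula (2), Lemma 3, (8) and (9) now yield
$$c_0(R+1+K\varepsilon)\ge\sum_i\langle u_i,\Phi(t_i)\rangle=\sum_{k=1}^K\sum_{Q\in\mathcal D_k}\langle v_Q,z_Q\rangle\ge\frac K8\Big(\frac1{4nC}-\frac{C\kappa(2^K)}M\Big).$$
Let $M\to\infty$, divide by $K$, and let $K\to\infty$. We obtain $c_0\varepsilon\ge1/(32nC)$, which is false for small $\varepsilon$. This settles the superreflexive case.

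Now let $F$ be a Banach lattice and $d\ge2$. Under our supposition, $F$ is infinite-dimensional and $p_0=d$. Let $\Phi=(\varphi_i):I\to\ell_d$ be Lipschitz with a zero, and put $a_i=\max\varphi_i\ge0$. Take $f_1,\dots,f_N$ as in (5). By disjointness, each positive majorant of the mapping $\sum_{i\le N}\varphi_if_i$ majorizes $\sum_{i\le N}a_if_i$. So Theorem 1(c) and (5) give
$$\Big(\sum_{i\le N}a_i^d\Big)^{1/d}\le2c_0\operatorname{Lip}\Phi\quad\text{for each }N.$$
Thus the positive cone $\ell_d^+$ satisfies condition (c) of Theorem 1, and so has property $(E_n)$. But $\ell_d$ is superreflexive, and its unit vectors show that $(U_p)$ fails for each $p>d$. This contradicts the first case ■

**Corollary:** *Let $1<p<\infty$. Let $F$ be an infinite-dimensional space $L_p(\mu)$, or the self-adjoint part of the Schatten class $S_p$ on $\ell_2$, and let $L$ be its natural positive cone. Then $L$ has property $(E_n)$ if and only if $p>n-1$.*

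Proof: These spaces are superreflexive. The element $(\sum|z_i|^p)^{1/p}$ has norm $(\sum\|z_i\|^p)^{1/p}$ and majorizes each $z_i$. In $S_p$ this follows from the operator monotonicity of $t^{1/p}$. So $(U_p)$ holds. Disjoint positive unit vectors, respectively mutually orthogonal projections of rank one, give $\sigma(N)\ge N^{1/p}$. Hence no larger exponent is admissible ■

In $\ell_1$ the critical case has the opposite answer. We use a dyadic form of the boxing inequality of GUSTIN [7]. The argument was suggested by the Sobolev inequality with an arbitrary weight on one side and a power of its maximal function on the other; see PÉREZ and RELA [13: Theorem 1.21].

**Lemma 4:** *There is $\gamma>0$, depending only on $d$, with the following property. For each Lipschitz function $\varphi:I\to[0,\infty)$ there are numbers $c_Q\ge0$, indexed by the dyadic cubes, such that for each $t\in I_0$ and each dyadic cube $P$*
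$$\varphi(t)\le\sum_{Q\ni t}c_Q,\qquad\sum_{Q\subseteq P}c_Q\,h(Q)^{d-1}\le\gamma\int_P(\varphi+|\nabla\varphi|).$$

Proof: For $s>0$ let $A_s=\{t\in I_0\mid\varphi(t)>s\}$. Let $\mathcal Q_s$ consist of the maximal dyadic cubes $Q$ with $\operatorname{vol}(A_s\cap Q)>2^{-d-1}\operatorname{vol}Q$. These cubes are disjoint, and they cover $A_s$ because $A_s$ is open in $I_0$. Let $c_Q$ be the length of the interval $\{s>0\mid Q\in\mathcal Q_s\}$. Then the first inequality holds, and $c_{I_0}\le2^{d+1}\int_I\varphi$.

If $Q\in\mathcal Q_s$ and $Q\ne I_0$, then by maximality the density of $A_s$ in $Q$ lies between $2^{-d-1}$ and $1/2$. The relative isoperimetric inequality gives $h(Q)^{d-1}\le\gamma'\operatorname{Per}(A_s;\operatorname{int}Q)$, where $\operatorname{Per}$ denotes the relative perimeter and $\gamma'$ depends only on $d$. By the coarea formula (see [1: Chapter 3] for both facts),
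$$\sum_{Q\subseteq P,\ Q\ne I_0}c_Q\,h(Q)^{d-1}\le\gamma'\int_0^\infty\operatorname{Per}(A_s;\operatorname{int}P)\,ds=\gamma'\int_P|\nabla\varphi|.$$
This gives the second inequality ■

**Theorem 4:** *A closed convex cone $L$ in $F=\ell_1$ has property $(E_n)$ if and only if it satisfies $(U_{n-1})$.*

Proof: Necessity is contained in Theorem 2. Assume $(U_d)$ with constant $C$, and let $\Phi=(\varphi_j):I\to\ell_1$ be Lipschitz. At points where all $\varphi_j$ are differentiable, one has $\sum_j|\partial_i\varphi_j|\le\operatorname{Lip}\Phi$ for each $i$. Hence
$$g=\sum_j(|\varphi_j|+|\nabla\varphi_j|)$$
is essentially bounded. We shall show that, with $\gamma_1$ depending only on $d$,
$$m(\Phi)\le\gamma_1C^2\|g\|_{L_{2d}(I)}.\tag{11}$$

For each unit vector $e_j$ choose $b_j\in L$ with $\pm e_j\le b_j$ and $\|b_j\|\le3C$. Let $c_{Q,j}$ be the numbers given by Lemma 4 for $|\varphi_j|$, and put $a_Q=h(Q)^{d-1}\sum_jc_{Q,j}$. Then
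$$\sum_{Q\subseteq P}a_Q\le\gamma\int_Pg\quad\text{for each dyadic cube }P.\tag{12}$$
In particular, $\sum_jc_{Q,j}\le\gamma\|g\|_\infty h(Q)$. So $z_Q=\sum_jc_{Q,j}b_j\in L$ is well defined, the double series $\sum_{Q\ni t}\sum_jc_{Q,j}b_j$ converges absolutely, and
$$\Phi(t)\le\sum_j|\varphi_j(t)|\,b_j\le\sum_{Q\ni t}z_Q\quad\text{for each }t\in I_0.\tag{13}$$

Let $\mathcal F$ be a finite family of dyadic cubes and put $S_{\mathcal F}=\sum_{Q\in\mathcal F}\mathbf 1_Qz_Q$. This mapping takes finitely many values on $I_0$, say at the points $t_1,\dots,t_N$. Choose $u_1,\dots,u_N$ attaining the maximum in (2) for these values, and set
$$u_Q=\sum_{t_i\in Q}u_i,\qquad\tau_Q=\frac{\|u_Q\|}{C\,h(Q)^{d-1}}.$$
Since $\|z_Q\|\le3C\,h(Q)^{1-d}a_Q$, we have
$$m(S_{\mathcal F})=\sum_{Q\in\mathcal F}\langle u_Q,z_Q\rangle\le3C^2\sum_{Q\in\mathcal F}a_Q\tau_Q=3C^2\int_0^\infty\theta(s)\,ds,\tag{14}$$
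where $\theta(s)$ is the sum of the $a_Q$ with $Q\in\mathcal F$ and $\tau_Q>s$.

Write $\Gamma=\gamma\|g\|_{L_{2d}(I)}$. We claim that
$$\theta(s)\le\Gamma s^{-1-1/(2d)}\quad\text{for }s\ge1.\tag{15}$$
If $d=1$, then $\tau_Q\le1$ by (3), and $\theta(s)=0$. If $d\ge2$, put $q=d/(d-1)$ and let $\Omega_s$ be the union of the cubes $Q\in\mathcal F$ with $\tau_Q>s$. The maximal cubes $P$ among these are disjoint, so $\|\sum_Pu_P\|_+\le1$. By (4),
$$\operatorname{vol}\Omega_s=\sum_Ph(P)^{(d-1)q}\le(Cs)^{-q}\sum_P\|u_P\|^q\le s^{-q}.$$
Now (12) and Hölder's inequality give $\theta(s)\le\gamma\int_{\Omega_s}g\le\Gamma s^{-q(1-1/(2d))}$. Since $q(1-1/(2d))=1+1/(2d-2)$, the claim follows.

From (14) and (15) we obtain, for each $\lambda\ge1$,
$$m(S_{\mathcal F})\le3C^2\Big(\lambda\sum_{Q\in\mathcal F}a_Q+2d\,\Gamma\lambda^{-1/(2d)}\Big).\tag{16}$$
By (12), the sum of all $a_Q$ is at most $\Gamma$. Hence the set of all dyadic cubes can be partitioned into finite families $\mathcal F_0,\mathcal F_1,\dots$ with $\sum_{Q\in\mathcal F_k}a_Q\le4^{-k}\Gamma$. Apply (16) to $\mathcal F_k$ with $\lambda=2^k$. By (1), (13) and continuity of $\Phi$,
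$$m(\Phi)\le3C^2\Gamma\sum_{k\ge0}\big(2^{-k}+2d\cdot2^{-k/(2d)}\big).$$
This is (11), and Theorem 1 completes the proof ■

**Remarks:** 1. For $n\ge3$, property $(E_n)$ is determined neither by the upper estimates nor by the sequence $\sigma(N)$. Let $T:\ell_1\to\ell_d$ be a linear operator that maps the open unit ball onto the open unit ball, and put $L=T^{-1}[\ell_d^+]$. Then $m(A)=m(T[A])$ for each $A\subset\ell_1$. So both $L$ and $\ell_d^+$ have $\sigma(N)=N^{1/d}$ and satisfy $(U_p)$ exactly for $p\le d$. By Theorem 4 the first cone has property $(E_n)$, while by Theorem 3 the second does not.

2. For $n=2$, Theorem 4 applies to $\ell_1^+$. Hence the restriction $n\ge3$ for lattices in Theorem 3 is needed.

3. Superreflexivity cannot be weakened to reflexivity in Theorem 3. Let $F_k=\ell_1^{N_k}$, and let $T_k:F_k\to\ell_d^k$ be the linear operator that sends the unit vectors onto a $1/2$-net of the unit ball. Then $\|T_k\|\le1$, and each $a\in\ell_d^k$ has a preimage of norm at most $2\|a\|$. So $L_k=T_k^{-1}[\mathbf R_+^k]$ satisfies $(U_d)$ with $C=2$.

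   Let $F$ be the $\ell_{2d}$-sum of the $F_k$, which is reflexive, and let $L=F\cap\prod_kL_k$. Then $\sigma(k)\ge k^{1/d}/2$, so $(U_p)$ fails for $p>d$. Let $\Phi=(\Phi_k):I\to F$ be Lipschitz. The proof of (11) applies to each $\Phi_k$, and the corresponding functions $g_k$ satisfy $(\sum_kg_k^{2d})^{1/(2d)}\le\sup\|\Phi\|+d\operatorname{Lip}\Phi$ almost everywhere. Hence $\sum_km(\Phi_k)^{2d}<\infty$, so that $m(\Phi)<\infty$. Thus $L$ has property $(E_n)$.

4. The cones in Remarks 1 and 3 can be replaced by pointed ones. Give $F\times\mathbf R$ the sum norm and the cone $\{(z,s)\mid z\in L,\ \|z\|\le s\}$. If $A\subset F\times\mathbf R$ has projection $A_1$ in $F$, then $m(A_1)\le m(A)\le2m(A_1)+\sup_{a\in A}\|a\|$. So the new cone has the same properties $(U_p)$ and $(E_n)$ as $L$.

## 5. Optimality conditions

Let $f:F\to\mathbf R$ be continuous, convex and nondecreasing with respect to $L$. Let $G:\mathbf R^n\to F$ be Lipschitz and directionally differentiable at $x_0$. We consider the problem

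(P) Minimize $f(G(x))$ subject to $x\in\mathbf R^n$.

Penalty forms of a constraint $G(x)\in-L$ give rise to functionals of this kind, and $L$ need not have interior points. Call $x_0$ *stationary* if $(f\circ G)'(x_0,y)\ge0$ for each $y$. This holds whenever $x_0$ is a local solution. The counterpart for (P) of the multiplier rules of [15] reads:

(M) For each $H\in A_L(G;x_0)$ there is $u\in\partial f(G(x_0))$ such that $o\in\partial(u\circ H)(o)$.

**Theorem 5:** *If $x_0$ is stationary, then (M) holds. The converse is true for all $f$, $G$ and $x_0$ as above if and only if $L$ has property $(E_n)$.*

Proof: The set $U=\partial f(G(x_0))$ is a non-empty, convex, weak\*-compact subset of $L^*$, and
$$(f\circ G)'(x_0,y)=\max_{u\in U}\langle u,G'(x_0,y)\rangle.\tag{17}$$
Let $x_0$ be stationary and $H\in A_L(G;x_0)$. By Lemma 1, $\max_{u\in U}\langle u,H(y)\rangle\ge0$ for each $y$. The function $\langle u,H(y)\rangle$ is convex in $y$, and it is affine and weak\*-continuous in $u\in U$. The minimax theorem of FAN [6] therefore yields $u\in U$ with $u\circ H\ge0$, which is (M).

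If (M) and $(E_n)$ hold, then $\max_{u\in U}\langle u,H(y)\rangle\ge0$ for all $y$ and all $H\in A_L(G;x_0)$. Since $U$ is bounded, Theorem 1(d) and (17) show that $x_0$ is stationary.

Finally, suppose that $(E_n)$ fails, and choose $G$ and $x_0$ with $A_L(G;x_0)=\emptyset$. Then $L\ne F$, so there are $u\in L^*$ and $z\in F$ with $\langle u,z\rangle=1$. Put $f=u$ and $\widetilde G(x)=G(x)-cx_1z$, where $x_1$ is the first coordinate of $x$. By Lemma 1, $A_L(\widetilde G;x_0)$ is empty as well, so (M) holds vacuously for $f$ and $\widetilde G$. For large $c$ the point $x_0$ is not stationary ■
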